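\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\Trace}{Trace}

\title{Sketch-and-project with momentum:\\ A short proof by diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gazagnadou, Ibrahim and Gower proved a sublinear rate for the last iterate of the sketch-and-project method with iteration dependent momentum. We give a shorter proof of their theorem, for the same sketches and step sizes and with the same constant. It uses no reformulation as stochastic gradient descent, no convexity inequality and no Lyapunov function. We write the expected decrease of the squared distance to the solution, over the whole run, as a quadratic form in the residuals. This form is tridiagonal and diagonally dominant, so it is a sum of squares, and one of the squares is the quantity to be bounded. Because the computation is exact, it also covers more parameter settings, and a few further lines halve the original bound for the original iterates.
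\end{abstract}

\section{Introduction}

We study an iterative solver for the linear system
\begin{equation}\label{eq:system}
\mA w=b\enspace,
\end{equation}
where $\mA\in\R^{m\times m}$ is symmetric and a solution $w^*$ exists. The motivating case is ridge regression with data $\mX$, targets $y$ and regularizer $\lambda>0$, for which $\mA=\mX^\top\mX+\lambda\mI$ and $b=\mX^\top y$.

The sketch-and-project method~\cite{GR15} looks at only a few random combinations of the equations in each iteration. The main theorem of the \texttt{RidgeSketch} paper~\cite[Theorem~6.2]{GIG21} concerns a version of this method with momentum. For arbitrary parameters $\eta_t\in(0,1)$, it bounds the expected squared residual of the $k$th iterate by an explicit multiple of $1/\sum_{t=0}^k\eta_t(1-\eta_t)$. The proofs that we know of come from stochastic convex optimization, although the statement involves only linear algebra.

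\begin{quote}
{\bf Main objective:} Prove this theorem in full, directly from the update rule, by an argument that shows why the bound falls on the last iterate.
\end{quote}

Section~\ref{sec:background} reviews the earlier proofs and Section~\ref{sec:method} fixes the notation. The theorem and its entire proof are in Section~\ref{sec:theorem}. The rest of Section~\ref{sec:momentum} compares the proofs and draws two consequences, which Section~\ref{sec:cd} applies to coordinate descent.

\section{Background and contributions}\label{sec:background}

\paragraph{Momentum and the last iterate.}
Heavy ball momentum is due to Polyak~\cite{Pol64}. Last-iterate rates with growing momentum, or equivalently with gradients evaluated at a running average, were obtained for deterministic convex problems in~\cite{GFJ15,NS15} and for stochastic ones in~\cite{Cut19,TB19,Seb21}. An expository account is in~\cite[Section~7]{GG23}.

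The proof in~\cite{GIG21} follows Sebbouh, Gower and Defazio~\cite{Seb21}. It recasts the method as stochastic gradient descent (SGD) on auxiliary losses~\cite{RT20} and establishes their convexity and a formula for their gradient norms. It then uses convexity twice per iteration to show that a Lyapunov function decreases. The shortest earlier route that we know of is to apply Theorem~8 of Taylor and Bach~\cite{TB19} to the same losses. That theorem also rests on a Lyapunov function and, for these step sizes, on a weighted sum of two inequalities. Cutkosky~\cite{Cut19} combines two convexity inequalities per iteration with a regret bound.

\medskip\noindent\emph{Contributions.}
We derive the theorem from one identity,~\eqref{eq:identity}, whose right-hand side is a sum of squares. The losses, the convexity inequalities and the Lyapunov function are not needed, and no earlier convergence result or lemma is invoked.

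\paragraph{Exact computations for quadratics.}
Without momentum, the exact decrease of the squared distance in one sketch-and-project step is well known~\cite{GR15,RT20}. Such identities also enter the analysis of constant momentum by Loizou and Richt\'arik~\cite{LR20}, whose sublinear rate is for averaged iterates. Orvieto~\cite{Orv23} uses quadratic structure to build a Lyapunov function for the deterministic heavy ball method. Certifying a whole run by one positive semidefinite form is the viewpoint of performance estimation~\cite{DT14}, and writing a diagonally dominant form as a sum of squares is classical.

\medskip\noindent\emph{Contributions.}
We observe that the momentum schedule of~\cite{GIG21} makes the relevant form diagonally dominant, with an extra surplus in its last row. This gives a simple condition on general schedules (Corollary~\ref{cor:general}) and an improvement of the original bound by a factor of two (Corollary~\ref{cor:half}).

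\paragraph{The last iterate without momentum.}
Derezi\'nski and Dong~\cite{DD26} recently proved an $O(1/k)$ rate for the last iterate of the randomized Kaczmarz method, and Schliserman and Koren~\cite{SK26} extended it to larger constant step sizes. So momentum is not necessary for this order of convergence. These results concern a different sequence of iterates from the one studied here.

\section{The Sketch-and-Project method}\label{sec:method}

For a symmetric positive semidefinite $\mM$, write $\dotprod{x,y}_{\mM}\eqdef x^\top\mM y$ and $\norm{x}_{\mM}^2\eqdef\dotprod{x,x}_{\mM}$. Fix a symmetric positive definite $\mW\in\R^{m\times m}$ and a distribution $\cD$ of sketching matrices $\mS\in\R^{m\times\tau}$. A sketch-and-project step maps $w$ to
\begin{equation}\label{eq:sp}
w-\mW^{-1}\mA\mH_{\mS}(\mA w-b)\enspace,\qquad\text{where}\quad
\mH_{\mS}\eqdef\mS(\mS^\top\mA\mW^{-1}\mA\mS)^\dagger\mS^\top\enspace.
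\end{equation}
The matrix $\mH_{\mS}$ is symmetric positive semidefinite. The pseudoinverse axiom $\mM^\dagger\mM\mM^\dagger=\mM^\dagger$, with $\mM=\mS^\top\mA\mW^{-1}\mA\mS$, gives
\begin{equation}\label{eq:proj}
\mH_{\mS}\mA\mW^{-1}\mA\mH_{\mS}=\mH_{\mS}\enspace.
\end{equation}
We denote its mean under $\cD$ by $\mH\eqdef\E[\mH_{\mS}]$.\footnote{All expectations below are finite. By~\eqref{eq:proj}, $\mW^{-1}\mA\mH_{\mS}\mA$ is an orthogonal projection for $\dotprod{\cdot,\cdot}_{\mW}$. Hence each iterate is a bounded random vector, and $\mH_{\mS}$ is bounded if $\mA$ is invertible, as it is in ridge regression. If $\mA$ is singular we assume that $\mH$ exists, which the statement of the theorem already requires.}

\section{Momentum}\label{sec:momentum}

\subsection{Iterate averaging viewpoint}

Draw $\mS_0,\mS_1,\ldots$ independently from $\cD$ and let $\mH_t\eqdef\mH_{\mS_t}$. Fix $w^0\in\R^m$ and numbers $\eta_t>0$ and $\zeta_t\geq0$ with $\zeta_0=0$. Starting from $z^{-1}=w^{-1}=w^0$, and writing $r^t\eqdef\mA w^t-b$ for the residual, the method of~\cite{GIG21} is
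\begin{align}
z^t&=z^{t-1}-\eta_t\mW^{-1}\mA\mH_t r^t\enspace,\label{eq:z}\\
w^{t+1}&=\frac{\zeta_{t+1}w^t+z^t}{\zeta_{t+1}+1}\enspace.\label{eq:w}
\end{align}
Rearranging~\eqref{eq:w}, or using the initialization when $t=0$, we get
\begin{equation}\label{eq:zw}
z^{t-1}=(1+\zeta_t)w^t-\zeta_t w^{t-1}\enspace,\qquad t\geq0\enspace.
\end{equation}
Substituting~\eqref{eq:zw} into~\eqref{eq:z} gives the heavy ball form of the method, with step size $\eta_t/(1+\zeta_{t+1})$ and momentum $\zeta_t/(1+\zeta_{t+1})$.

\subsection{Convergence theorem}\label{sec:theorem}

\begin{theorem}[Theorem 6.2 in~\cite{GIG21}]\label{thm:main}
Suppose that $\lambda_{\min}(\mH)>0$ and that
\begin{equation}\label{eq:schedule}
0<\eta_t<1\qquad\text{and}\qquad
\zeta_t=\frac{1}{\eta_t}\sum_{j=0}^{t-1}\eta_j(1-\eta_j)\enspace,\qquad t\geq0\enspace.
\end{equation}
Then for every $k\geq0$ the iterates~\eqref{eq:z}--\eqref{eq:w} satisfy\footnote{The expectation is missing from the displayed statement in~\cite{GIG21}, but it is present in the proof there and cannot be dropped (Lemma~\ref{lem:expectation}).}
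\begin{equation}\label{eq:main}
\E\norm{\mA w^k-b}^2\;\leq\;\frac{1}{\lambda_{\min}(\mH)}\,
\frac{\norm{w^0-w^*}_{\mW}^2}{\sum_{t=0}^k\eta_t(1-\eta_t)}\enspace.
\end{equation}
\end{theorem}

\begin{proof}
Let $c_t\eqdef\eta_t\zeta_t$, so that $c_0=0$ and $c_{t+1}=c_t+\eta_t-\eta_t^2$. By~\eqref{eq:zw} we have $\mA(z^{t-1}-w^*)=(1+\zeta_t)r^t-\zeta_t r^{t-1}$. Expanding the square with~\eqref{eq:z} and~\eqref{eq:proj} therefore gives
\begin{align}
\norm{z^{t-1}-w^*}_{\mW}^2-\norm{z^t-w^*}_{\mW}^2
&=2\eta_t\dotprod{(1+\zeta_t)r^t-\zeta_t r^{t-1},\,r^t}_{\mH_t}-\eta_t^2\norm{r^t}_{\mH_t}^2\nonumber\\
&=(c_t+c_{t+1}+\eta_t)\norm{r^t}_{\mH_t}^2-2c_t\dotprod{r^{t-1},r^t}_{\mH_t}\enspace.\label{eq:step}
\end{align}
Since $\mH_t$ is independent of $(r^{t-1},r^t)$, taking expectations replaces it by $\mH$. Sum over $t=0,\ldots,k$ and collect the terms that multiply each $c_t$:
\begin{equation}\label{eq:identity}
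\norm{w^0-w^*}_{\mW}^2-\E\norm{z^k-w^*}_{\mW}^2
=c_{k+1}\E\norm{r^k}_{\mH}^2+\sum_{t=1}^k c_t\E\norm{r^t-r^{t-1}}_{\mH}^2+\sum_{t=0}^k\eta_t\E\norm{r^t}_{\mH}^2\enspace.
\end{equation}
Hence $\norm{w^0-w^*}_{\mW}^2\geq c_{k+1}\E\norm{r^k}_{\mH}^2\geq c_{k+1}\lambda_{\min}(\mH)\,\E\norm{r^k}^2$, which is~\eqref{eq:main}.
\end{proof}

\subsection{Comparing with the Lyapunov argument}

The expected sum of~\eqref{eq:step} is the quadratic form in $r^0,\ldots,r^k$ with coefficient matrix
\[
\begin{bmatrix}
c_1+\eta_0&-c_1&&\\
-c_1&c_1+c_2+\eta_1&\ddots&\\
&\ddots&\ddots&-c_k\\
&&-c_k&c_k+c_{k+1}+\eta_k
\end{bmatrix}\enspace.
\]
For $t<k$, row $t$ sums to $\eta_t$. The last row has no entry $-c_{k+1}$ to its right, so it sums to $\eta_k+c_{k+1}$. This surplus is the reason why the last residual carries the weight of the whole run. Without momentum ($\zeta_t\equiv0$) the corresponding matrix is diagonal, with entries $\eta_t(2-\eta_t)$, and we get only the usual bound on a weighted sum of squared residuals.

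Our proof starts, as those of~\cite{TB19,Seb21,GIG21} do, by expanding the distance from $z^t$ to $w^*$, and~\eqref{eq:proj} is also the fact behind the gradient norm formula in~\cite{GIG21}. The saving comes after that. The earlier proofs remove the cross term in each iteration. To do so they pass to function values, estimate two inner products, and balance the outcome in a Lyapunov function. If the cross terms are kept, they complete to squares upon summation, and these steps become unnecessary. The two sums in~\eqref{eq:identity} are exactly what the two convexity inequalities in~\cite{GIG21} discard. The simplification is specific to linear systems: we do not reprove the results of~\cite{TB19,Seb21} for general convex losses.

\subsection{Other parameters and a smaller constant}

The schedule~\eqref{eq:schedule} was used only to make the matrix diagonally dominant.

\begin{corollary}[General schedules]\label{cor:general}
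Let $\eta_t>0$, $\zeta_t\geq0$ and $\zeta_0=0$, and put $c_t=\eta_t\zeta_t$. If
\begin{equation}\label{eq:dominance}
c_{t+1}-c_t\leq\eta_t(2-\eta_t)\qquad\text{for }t=0,\ldots,k\enspace,
\end{equation}
then $c_{k+1}\E\norm{\mA w^k-b}_{\mH}^2\leq\norm{w^0-w^*}_{\mW}^2$.
\end{corollary}

\begin{proof}
The first line of~\eqref{eq:step} holds for any schedule. Its coefficient of $\norm{r^t}_{\mH_t}^2$ is $2c_t+\eta_t(2-\eta_t)$, which by~\eqref{eq:dominance} equals $c_t+c_{t+1}+s_t$ for some $s_t\geq0$. Thus~\eqref{eq:identity} holds with $s_t$ in place of $\eta_t$ in the last sum.
\end{proof}

For $\eta_t\geq1$, the increment in~\eqref{eq:dominance} is the one in~\cite[Theorem~8]{TB19}, which also gives the choice $\eta_t\equiv1$, $\zeta_t=t$. For $\eta_t<1$ that theorem has the smaller increment $\eta_t$.

We can also keep the schedule~\eqref{eq:schedule} and make use of the last sum in~\eqref{eq:identity}. For this we repeat the computation on the momentum vector. The idea of tracking its norm comes from the asymptotic analyses in~\cite{AP16,Seb21}.

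\begin{corollary}[Half the constant]\label{cor:half}
Under the assumptions of Theorem~\ref{thm:main},
\[
\E\norm{\mA w^k-b}^2\;\leq\;\frac{1}{2\lambda_{\min}(\mH)}\,
\frac{\norm{w^0-w^*}_{\mW}^2}{\sum_{t=0}^k\eta_t(1-\eta_t)}\enspace.
\]
\end{corollary}

\begin{proof}
Let $v^t\eqdef z^{t-1}-w^t$. Then $v^0=0$, and~\eqref{eq:z}--\eqref{eq:zw} give
\[
\mA v^t=\zeta_t(r^t-r^{t-1})\qquad\text{and}\qquad
v^{t+1}=\frac{\zeta_{t+1}}{1+\zeta_{t+1}}\left(v^t-\eta_t\mW^{-1}\mA\mH_t r^t\right)\enspace.
\]
The scalar factor lies in $[0,1]$, so expanding the square with~\eqref{eq:proj} yields
\begin{align*}
\norm{v^t}_{\mW}^2-\norm{v^{t+1}}_{\mW}^2
&\geq2c_t\dotprod{r^t-r^{t-1},r^t}_{\mH_t}-\eta_t^2\norm{r^t}_{\mH_t}^2\\
&=(c_t+c_{t+1}-\eta_t)\norm{r^t}_{\mH_t}^2-2c_t\dotprod{r^{t-1},r^t}_{\mH_t}\enspace.
\end{align*}
This is the right-hand side of~\eqref{eq:step} with $-\eta_t$ in place of $+\eta_t$. Taking expectations and summing as before, and using $v^0=0$, we obtain
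\[
0\;\geq\;c_{k+1}\E\norm{r^k}_{\mH}^2+\sum_{t=1}^k c_t\E\norm{r^t-r^{t-1}}_{\mH}^2-\sum_{t=0}^k\eta_t\E\norm{r^t}_{\mH}^2\enspace.
\]
Adding this to~\eqref{eq:identity} gives $\norm{w^0-w^*}_{\mW}^2\geq2c_{k+1}\E\norm{r^k}_{\mH}^2\geq2c_{k+1}\lambda_{\min}(\mH)\,\E\norm{r^k}^2$.
\end{proof}

\section{Specialized convergence theory for coordinate descent}\label{sec:cd}

Let $\mA$ be positive definite and $\mW=\mA$. If $\mS$ is the $i$th coordinate vector $e_i$ with probability $\mA_{ii}/\Trace(\mA)$, then~\eqref{eq:sp} is the coordinate descent method of Leventhal and Lewis~\cite{LL10}.

\begin{corollary}\label{cor:cd}
With this sampling, the iterates~\eqref{eq:z}--\eqref{eq:w} satisfy
\[
\E\norm{\mA w^k-b}^2\;\leq\;\frac{C\,\Trace(\mA)}{k+1}\,\norm{w^0-w^*}_{\mA}^2\enspace,
\]
where $C=2$ if $\eta_t\equiv1/2$ and $\zeta_t=t/2$, and $C=1$ if $\eta_t\equiv1$ and $\zeta_t=t$.
\end{corollary}

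\begin{proof}
Here $\mH_{e_i}=e_ie_i^\top/\mA_{ii}$, so $\mH=\mI/\Trace(\mA)$. In the first case apply Corollary~\ref{cor:half}, with $c_{k+1}=(k+1)/4$. In the second apply Corollary~\ref{cor:general}, with $c_{k+1}=k+1$.
\end{proof}

The first setting is that of~\cite[Corollary~7.2]{GIG21}, where the constant is $4$. The bound for the second also follows from~\cite[Theorem~8]{TB19}.

\appendix

\section{Auxiliary lemma}

This lemma justifies our reading of the statement in~\cite{GIG21}. None of the proofs above uses it.

\begin{lemma}\label{lem:expectation}
Without the expectation, the bound~\eqref{eq:main} can fail with positive probability.
\end{lemma}

\begin{proof}
Take $m=2$, $\mA=\mW=\mI$, $b=0$, $w^0=e_1$ and $\eta_t\equiv1/2$, and let $\mS$ be uniform on $\{e_1,e_2\}$. Then $\mH=\mI/2$ and the right-hand side of~\eqref{eq:main} is $8/(k+1)$. With probability $2^{-k}$ we have $\mS_0=\cdots=\mS_{k-1}=e_2$, in which case $w^k=e_1$ and $\norm{\mA w^k-b}^2=1$. This exceeds the bound once $k\geq8$.
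\end{proof}

\end{document}
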